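# Equivalence of ensembles for quantum channels on arbitrary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faist and Khatri derived the thermal quantum channel from a microcanonical channel on $n$ copies of a finite-dimensional system. Their bound concerns one copy, linear constraints, and a full-rank i.i.d. input. We extend the derivation to any closed convex set of channels and to all inputs, of any rank and with any entanglement between the copies. To do so, we require a microcanonical channel to be permutation covariant, to respect the constraints sharply on all i.i.d. inputs, and to have nearly maximal entropy on each permutation-invariant input rather than only on the worst one. We prove that such channels exist, and that each of them acts on $k$ randomly chosen copies as the thermal channel selected by the macroscopic state of the input. At our smallest tolerances the error is $O(\sqrt k\,n^{-1/4}\log n)$, with a constant that depends only on the local dimensions. Among bounds uniform in the constraints, this is optimal up to logarithms already for i.i.d. inputs. For fixed linear equality constraints and a fixed full-rank i.i.d. input, an explicit microcanonical channel has error $O(k/n)$. Our main tool is a de Finetti reduction that couples the macroscopic states of a channel's input and output.

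---

A small part of a large system in a microcanonical state looks thermal. This equivalence of ensembles connects conservation laws with Jaynes' maximum entropy principle [1]. It has been made quantitative for classical particles [2], for quantum lattice systems [3,4], and for charges that do not commute [5,6].

Faist and Khatri [7,8] raised the same question for processes. They define the *thermal quantum channel* by maximizing the channel entropy [9,10] under linear constraints. Das and Sen [11] independently treated an energy constraint. The main result of Refs. [7,8] recovers the thermal channel from the most entropic channel on $n$ copies for which the constraints have sharp statistics.

That result describes a single copy when all copies receive the same full-rank state. Rank-deficient states are reached only through a limit. The error bound, in relative entropy, decays as $n^{-\gamma}$ with $\gamma<1/16$, and it is proportional to the Lagrange multipliers of the constraints. A channel, however, can be given any input. Its copies may be prepared differently, or in a superposition of macroscopically distinct states.

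Here we establish the equivalence for all inputs and for growing numbers of copies, with constants that do not depend on the constraints. We ask that the entropy be nearly maximal on every permutation-invariant input at once. We show that a single channel can meet this demand, and that the demand forces thermal behavior. We determine the best uniform error on i.i.d. inputs up to logarithms. Our method also strengthens the theorem of Ref. [7] under its original definitions.

We first fix the setting and state the results. We then give examples, describe the construction, and explain the methods. All proofs are in the Appendix.

*Setting.*— Let $\mathcal K$ be a nonempty closed convex set of channels $A\to B$ between finite-dimensional systems. In Ref. [7], $\mathcal K$ is given by equalities $\operatorname{tr}[C^jJ_{\mathcal N}]=q_j$ on the Choi matrix $J_{\mathcal N}$.

For a state $\sigma$ on $A$, let $S_\sigma(\mathcal N)$ be the conditional entropy $S(B|R)$ after $\mathcal N$ acts on a purification of $\sigma$. The channel entropy is $S(\mathcal N)=\min_\sigma S_\sigma(\mathcal N)$. Put
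$$s(\sigma)=\max_{\mathcal N\in\mathcal K}S_\sigma(\mathcal N),$$
and let $\mathcal T_\sigma$ be a maximizer, called a *thermal channel with respect to $\sigma$*. The thermal quantum channel $\mathcal T$ maximizes $S$ over $\mathcal K$. It satisfies $S(\mathcal T)=\min_\sigma s(\sigma)$ and is thermal with respect to any minimizer $\phi$ of $s$ [7,8].

For a state $x$ on $A$ and a reference system $R$, define the *thermal output*
$$\tau(x)=\mathcal T_{x_A}(x).$$
This does not depend on the choice of maximizer, whatever the rank of $x_A$. For pure $x$ this follows from strict concavity of the entropy, and any other $x$ arises from a purification of $x_A$ by a channel on the reference.

We take $n\ge3$ copies, or *sites*, and write
$$t_n=\frac{\log n}{\sqrt n},\qquad \ell(t)=t\log\frac et .$$
Logarithms are natural. The positive constants $C$ and $c$ may change from line to line and depend only on the single-site dimensions $d_A,d_B,d_R$.

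For a single-site observable $H$, let $\overline H$ be its average over the sites. A channel $\mathcal E:A^n\to B^n$ *obeys the conservation law* with tolerances $(\eta,\delta)$ if
$$\Pr\nolimits_{\mathcal E(v^{\otimes n})}\Big[\overline H>\max_{\mathcal N\in\mathcal K}\operatorname{tr}[H\mathcal N(v)]+\eta\Big]\le\delta \tag{1}$$
for every reference $R$, every pure state $v$ on $AR$, and every Hermitian $H$ on $BR$ with $\|H\|\le1$. The sharp statistics of Ref. [7] correspond to testing only multiples of $H^{j,\sigma}=(\sigma^t)^{-1/2}C^j(\sigma^t)^{-1/2}$, for $\sigma$ above a threshold. We assume
$$0<\delta\le n^{-\log n},\qquad C_0\sqrt{\log(1/\delta)/n}\le\eta\le1, \tag{2}$$
where $C_0\ge2$ is a sufficiently large constant depending only on $d_A$.

**Definition.** A permutation-covariant channel $\Omega:A^n\to B^n$ is *$\Delta$-microcanonical* if it obeys (1) and
$$S_\rho(\Omega)\ge S_\rho(\mathcal E)-n\Delta \tag{3}$$
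for every channel $\mathcal E$ obeying (1) and every permutation-invariant state $\rho$ on $A^n$.

The definition makes no reference to thermal channels. Since $S_\rho(\Omega)$ is convex in $\rho$, its minimum is attained at a permutation-invariant state. Hence $\Omega$ also maximizes the channel entropy subject to (1), up to $n\Delta$.

An *input* is any state $\rho$ on $(AR)^n$. Its permutation average has a purification $\psi$ in the symmetric subspace $\mathrm{Sym}^n(ARR')$, with $d_{R'}\le d_Ad_R$ [12]. Draw a unit vector $v$ with density proportional to $|\langle v^{\otimes n}|\psi\rangle|^2$. We call the random state $x=\operatorname{tr}_{R'}v$ the *macrostate* of $\rho$. It is the usual de Finetti variable: $k$ random sites of $\rho$ are in the state $\mathbb E\,x^{\otimes k}$, up to an error $Ck/n$. For an i.i.d. input $\rho=x^{\otimes n}$, the constant $x$ may also serve as the macrostate. Our upper bounds hold for each of these choices.

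Let $\omega_k$ be the state of $k$ distinct, uniformly random sites of $\mathcal E(\rho)$, including their references. We study
$$\operatorname{err}_k(\mathcal E,\rho)=\tfrac12\big\|\omega_k-\mathbb E\,\tau(x)^{\otimes k}\big\|_1,\qquad 1\le k\le n .$$

*Main technical result.*— The first theorem says that, given the conservation law, maximal entropy and local thermality imply each other.

**Theorem 1.** *Assume (2). Every $\Delta$-microcanonical channel $\Omega$ satisfies, for every input $\rho$ and every $k$,*
$$\operatorname{err}_k(\Omega,\rho)\le C\sqrt{k\,\big(\Delta+\ell(\eta)\big)} .$$
*Conversely, let $\Omega$ be permutation covariant and obey (1). Suppose that, for some $k$, $\operatorname{err}_k(\Omega,\psi)\le\epsilon$ for all pure $\psi\in\mathrm{Sym}^n(AR)$, with $R\simeq A$ and $R'$ trivial. Then $\Omega$ is $\Delta$-microcanonical with*
$$\Delta=C\Big(\epsilon+\frac{\log(k+1)}k+\frac kn+\ell(\eta)\Big).$$

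Different inputs call for different thermal channels, and learning the input disturbs it. It is therefore not evident that (3) can hold with small $\Delta$. The second theorem shows that it can.

**Theorem 2.** *There is a channel $\Omega^\star$, depending only on $\mathcal K$ and $n$, with the following properties.*

*(a) It is $C\ell(\eta)$-microcanonical for all $(\eta,\delta)$ satisfying (2).*

*(b) For every input $\rho$ and every $k$,*
$$\operatorname{err}_k(\Omega^\star,\rho)\le C\log^2 n\,\Big(\mathbb E\,\frac{k}{\sqrt n+n\lambda_{\min}(x_A)}\Big)^{1/2}.$$

*(c) Suppose that $\mathcal K$ is given by linear equalities and that $\rho=x^{\otimes n}$ with $x_A$ of full rank. Then $\|\omega_k-\tau(x)^{\otimes k}\|_1\le C'k/n$, where $C'$ depends on $\mathcal K$ and $x$ but not on $k$ or $n$.*

With $\delta=n^{-\log n}$, $\eta=C_0t_n$ and $\Delta=C\ell(\eta)$, microcanonical channels thus exist for large $n$, and all of them have error $O(\sqrt k\,n^{-1/4}\log n)$ on all inputs. Part (c) allows any $k=o(n)$, at the rate known for classical microcanonical ensembles [2].

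The powers of $k$ and $n$ in the uniform bounds, and the dependence on the smallest eigenvalue, cannot be improved for i.i.d. inputs. This remains true if the conservation law is dropped.

**Theorem 3.** *Let $d_A=2$ and $d_B=4$. For all large $n$ and all $y\in[0,1/4]$ there is a closed convex set $\mathcal K$, depending on $n$ and $y$, with the following property. For every channel $\mathcal E:A^n\to B^n$ and every $k$, some input $\sigma^{\otimes n}$ with $\lambda_{\min}(\sigma)=y$ has*
$$\|\omega_k-\tau(\sigma)^{\otimes k}\|_1\ge c\min\Big\{1,\ \frac1{\log n}\sqrt{\frac k{\sqrt n+ny}}\Big\}.$$
*For $y=0$, the set $\mathcal K$ is given by linear equalities.*

Finally, we return to the definitions of Ref. [7]. The next statement assumes neither (1), nor (3), nor covariance.

**Theorem 4.** *Let $\mathcal K$ be given by $\operatorname{tr}[C^jJ_{\mathcal N}]=q_j$, and let $y,\eta>0$. Let $\mathcal E$ satisfy $S(\mathcal E)\ge nS(\mathcal T)$. Suppose that, for all $j$ and all $\sigma\ge y\mathbb 1$, measuring $\overline{H^{j,\sigma}}$ after $\mathcal E$ acts on $n$ canonical purifications of $\sigma$ gives a value in $[q_j-\eta,q_j+\eta]$, except with probability $n^{-\log n}$. Then every permutation-invariant input $\rho$ satisfies*
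$$\operatorname{err}_k(\mathcal E,\rho)\le C\sqrt{k\,\Big(\mathbb E\,s(x_A)-S(\mathcal T)+\Pr[\lambda_{\min}(x_A)\le y]+\ell(\tilde\eta)\Big)} .$$
*Here $\tilde\eta$ is defined in (A10). For fixed constraints it tends to zero with $\eta+t_n/y$. It is $O(\eta+t_n/y)$ if some channel in $\mathcal K$ has a full-rank Choi matrix.*

The microcanonical channel of Ref. [7] satisfies the entropy hypothesis whenever $\mathcal T^{\otimes n}$ is feasible in its defining optimization, because the channel entropy is additive [9,10]. On copies of a full-rank minimizer $\phi$, Theorem 4 extends the single-site conclusion of Ref. [7] to $k=o(1/\ell(\tilde\eta))$ sites. It also applies to correlated inputs whose macrostate concentrates near $\phi$.

*Examples.*— We fix $k$ and let $n\to\infty$ with $\eta,\Delta\to0$. The few-site marginals of the input then determine the limiting distribution of its macrostate, and $\tau$ is continuous by Lemma 3.

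Consider conservation of average energy, $\mathcal N^\dagger(H)=H$, with three nondegenerate levels [7]. The ground state must be preserved, so $S(\mathcal T)\le0$. The channel $\mathcal D$ that dephases in the energy basis belongs to $\mathcal K$ and has zero entropy. Thus $\mathcal D^{\otimes n}$ obeys (1), and by Proposition 5 it maximizes the channel entropy up to $o(n)$. Yet it leaves the middle level pure. Maximizing the worst-case entropy to leading order therefore does not imply thermal behavior on other inputs. This is why (3) is imposed input by input. The technical theorem of Refs. [7,8] is phrased for nonoptimal full-rank inputs as well; we do not rely on that version.

In the same example, Theorem 1 shows that every microcanonical channel maps $|E\rangle^{\otimes n}$ locally to $\gamma_E^{\otimes k}$, where $\gamma_E$ is the most entropic state of mean energy $E$. It maps the cat state $\sum_Ec_E|E\rangle^{\otimes n}$ locally to $\sum_E|c_E|^2\gamma_E^{\otimes k}$. These inputs have pure limiting macrostates, and no channel in $\mathcal K$ has a full-rank Choi matrix.

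For any $\mathcal K$, prepare half of the sites in $x_0$ and half in $x_1$, and record the label in $R$. A site prepared in $x_i$ ends in $\mathcal T_{\bar\sigma}(x_i)$, where $\bar\sigma=\frac12(x_0+x_1)_A$. Both halves undergo the same thermal channel, which is set by their average.

*Construction of the microcanonical channel.*— Let $X_1,\dots,X_m$, with $m=d_A^2$, be a Hilbert–Schmidt orthonormal basis of the Hermitian operators on $A$. We identify such operators with their coordinates in $\mathbb R^m$. Measure the averages $\overline{X_a}$ one after another, with Gaussian resolution $n^{-1/2}$. The Kraus operators are
$$G_z=G_m(z_m)\cdots G_1(z_1),\qquad G_a(z_a)=\Big(\frac n{2\pi}\Big)^{1/4}e^{-n(\overline{X_a}-z_a)^2/4}.$$
Fix a finite $1/n$-net of states on $A$, and let $\hat\sigma(z)$ be a net point closest to $z$. Define
$$\Omega^\star(\cdot)=\int_{\mathbb R^m}dz\ \mathcal T_{\hat\sigma(z)}^{\otimes n}\big(G_z\,\cdot\,G_z^\dagger\big). \tag{4}$$
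Each $G_z$ is a superposition of collective rotations through angles of order $n^{-1/2}$. The measurement therefore locates the macrostate to precision $n^{-1/2}$ and displaces it by a similar amount. Weak collective measurement followed by feedback is a known device [13–15]. What we prove is that it meets (1) and (3) at the stated rates.

*Methods and main technical advances.*— The difficulty with a general input is that its macrostate cannot be measured before the channel acts without changing the input. Different macrostates may also interfere at the output. The postselection technique [16] transfers guarantees from i.i.d. inputs, but forgets which macrostates are present. Its constrained versions [8,17] retain their weights only up to polynomial factors, which is too coarse for comparing average entropies.

Lemma 1 instead produces a joint distribution of the input and output macrostates with exactly the right marginals. It rests on Strassen's theorem [18]. The inequality behind it is of the kind Aaronson used to turn a unitary into a probability flow [19]. Once this coupling is available, the entropy deficit of a channel becomes an average of single-site deficits, each of which controls a distance to the thermal output.

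The link between the entropy of a symmetric state and its de Finetti measure also underlies the universal protocols of Bergh and LaRacuente [20]. Lemma 2 gives the finite-size form that we need. De Finetti theorems for channels [21] approximate a reduced channel by a mixture of tensor powers, whereas our task is to identify the channel that acts for each input. Our second ingredient, Lemma 3, bounds the sensitivity of the thermal channel to its input without using Lagrange multipliers.

*Discussion.*— Locally, a microcanonical channel implements the map $x\mapsto\mathcal T_{x_A}(x)$ on macrostates, which is in general nonlinear. The thermal quantum channel of Ref. [7] describes this map at the least entropic input. Uniformly over constraints, the number of sites that can look jointly thermal on an i.i.d. input is $\sqrt n+n\lambda_{\min}$, up to logarithms.

Our results concern randomly chosen sites, and do not give diamond-norm bounds on a prescribed set of sites. The finer rates in Theorem 2 are proved for $\Omega^\star$ only. We have not optimized the logarithms or the dependence on the local dimensions. Constraints that couple different sites remain open.

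## Appendix: Technical statements and proofs

We write $v$ both for a unit vector and for its projector. Let $F$ be the root fidelity and $P=\sqrt{1-F^2}$ the purified distance. It is a metric that contracts under channels, and
$$\tfrac12\|\rho-\sigma\|_1\le P,\qquad P^2\le\|\rho-\sigma\|_1,\qquad P^2\le D(\rho\|\sigma),\qquad P(\rho^{\otimes k},\sigma^{\otimes k})\le\sqrt k\,P(\rho,\sigma).$$
By Fannes' inequality, single-site states at trace distance at most $t\le1$ have entropies within $C\ell(t)$.

A quantity is *negligible* if it is at most $Cn^Ce^{-c\log^2n}$. Negligible quantities are at most $C/n$, and they stay negligible under square roots and polynomial factors.

### 1. Symmetric states

Let $N_n\le Cn^C$ be the dimension of the symmetric subspace in question. The *coherent-state measurement* on it is the POVM $M(dv)=N_n\,v^{\otimes n}dv$, where $dv$ is the invariant probability measure. If $v$ is its outcome on a state $\Psi$ supported on that subspace, the $k$-site marginal satisfies [12,21,22]
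$$\|\Psi_k-\mathbb E\,v^{\otimes k}\|_1\le Ck/n. \tag{A1}$$
Indeed, put $\Psi_v=\langle v^{\otimes(n-k)}|\Psi|v^{\otimes(n-k)}\rangle$. Expanding $N_n\int(\mathbb 1-v^{\otimes k})\Psi_v(\mathbb 1-v^{\otimes k})\,dv\ge0$ gives $\mathbb E\,v^{\otimes k}\ge(2-N_n/N_{n-k})\Psi_k$. For $k\le n/2$ we have $N_n/N_{n-k}\le1+Ck/n$, and for larger $k$ the bound is trivial.

**Lemma 1 (Coupling).** *Consider a POVM $M'$ on $\mathrm{Sym}^n(Q)$ with outcome $w$ in a compact metric space, and a closed set $\Gamma$ of pairs $(v,w)$. Suppose that on each pure input $v^{\otimes n}$ we have $(v,w)\in\Gamma$, except with probability $\epsilon$. Then, for any state supported on $\mathrm{Sym}^n(Q)$, the outcome distributions of $M$ and $M'$ have a coupling with*
$$\Pr[(v,w)\notin\Gamma]\le2\sqrt{N_n\epsilon}.$$

*Proof.* Couplings can be mixed, so let the state be a pure state $\psi$. Call the two distributions $\alpha$ and $\beta$. For an open set $O$ of outcomes $w$, let
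$$O'=\{v:\ (v,w)\in\Gamma\text{ for some }w\in O\}.$$
Strassen's theorem [18, Thm. 11] states that a coupling with failure probability at most $\epsilon'$ exists if $\beta(O)\le\alpha(O')+\epsilon'$ for all such $O$.

Decompose
$$|\psi\rangle=M(O')|\psi\rangle+N_n\int_{v\notin O'}\langle v^{\otimes n}|\psi\rangle\,|v^{\otimes n}\rangle\,dv .$$
The first term has squared norm at most $\alpha(O')$, since $M(O')^2\le M(O')$. For $v\notin O'$, the hypothesis gives $\|M'(O)^{1/2}|v^{\otimes n}\rangle\|\le\sqrt\epsilon$. Moreover, $\int|\langle v^{\otimes n}|\psi\rangle|\,dv\le N_n^{-1/2}$ by Cauchy–Schwarz. Applying $M'(O)^{1/2}$ to the decomposition yields
$$\sqrt{\beta(O)}\le\sqrt{\alpha(O')}+\sqrt{N_n\epsilon}.$$
Both probabilities are at most one, so $\beta(O)-\alpha(O')\le2\sqrt{N_n\epsilon}$. ∎

**Lemma 2 (Entropy).** *If $\Psi$ is supported on $\mathrm{Sym}^n(QQ')$ and $v$ is its coherent-state outcome, then*
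$$\Big|\tfrac1nS(Q^n)_\Psi-\mathbb E\,S(v_Q)\Big|\le Ct_n .$$
*For any random state $r$ on $Q$, we have $0\le S(\mathbb E\,r^{\otimes k})-k\,\mathbb E\,S(r)\le C\log(k+1)$.*

*Proof.* Let $\zeta=\int r^{\otimes n}dr$, with the Hilbert–Schmidt measure on states of $Q$. Every permutation-invariant state $\omega$ on $Q^n$ satisfies $\omega\le N\zeta$, where $N=(n+1)^{d_Q^2}$ [16]. Put $Z=-\log\zeta$. Taking $\omega$ maximally mixed shows that $0\le Z\le Cn$. For general $\omega$,
$$0\le\operatorname{tr}[\omega Z]-S(\omega)=D(\omega\|\zeta)\le\log N. \tag{A2}$$
Apply (A2), with $k$ in place of $n$, to $\mathbb E\,r^{\otimes k}$ and to each $r^{\otimes k}$. This gives the upper bound in the second claim. The lower bound is concavity.

For the first claim, fix a state $r$. Since $\zeta$ commutes with all unitaries $U^{\otimes n}$, it commutes with $r^{\otimes n}$. Measure $Z$ and $Y=-\log r^{\otimes n}$ jointly on $r^{\otimes n}$. We always have $Z\le Y+\log N$. Since $\operatorname{tr}\zeta=1$, we also have $\Pr[Z<Y-u]\le e^{-u}$.

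The variable $Y$ is a sum of $n$ independent nonnegative terms $Y_i$, with mean $S(r)$ and $\mathbb E\,e^{Y_i}\le d_Q$. Bernstein's concentration inequality gives $\Pr[|Y/n-S(r)|>t_n]\le2e^{-cnt_n^2}$. Taking $u=\log^2n$, we find $|Z/n-S(r)|\le Ct_n$ except with negligible probability, uniformly in $r$.

Apply Lemma 1 to the measurement of $Z$ and take expectations. This gives $|\operatorname{tr}[\Psi Z]/n-\mathbb E\,S(v_Q)|\le Ct_n$, and (A2) completes the proof. ∎

### 2. Stability of the thermal output

For $\varrho>0$ with eigenvalues $p_i$, minus the Hessian of $S$ at $\varrho$ is the inner product defined in the eigenbasis by
$$\langle X,X\rangle_\varrho=\sum_{i,j}|X_{ij}|^2\,\frac{\log p_i-\log p_j}{p_i-p_j}. \tag{A3}$$
The quotient is read as $1/p_i$ when $p_i=p_j$.

**Lemma 3.** *Let $v$ be pure on $AR$, with $\sigma=v_A$ and $y=\lambda_{\min}(\sigma)\ge0$.*

*(i) For all $\mathcal N\in\mathcal K$, we have $D(\mathcal N(v)\|\tau(v))\le S(\tau(v))-S(\mathcal N(v))$.*

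*(ii) If $\|\sigma'-\sigma\|_1\le t$ with $0<t\le1$, then*
$$S(\tau(v))-S(\mathcal T_{\sigma'}(v))\le C\ell(t),\qquad P\big(\tau(v),\mathcal T_{\sigma'}(v)\big)^2\le C\,\frac{\ell(t)^2}{t+y}.$$
*In particular, $\tau$ is continuous.*

*Proof.* (i) This is the Pythagorean inequality [23]. Let $\xi=\mathcal N(v)$, $\tau=\tau(v)$, and $\tau_p=(1-p)\tau+p\xi$. Since $\mathcal K$ is convex,
$$S(\tau)\ge S(\tau_p)\ge(1-p)S(\tau)+pS(\xi)+pD(\xi\|\tau_p).$$
Rearrange, divide by $p$, and let $p\to0$, using lower semicontinuity of $D$.

(ii) Abbreviate $P=P(\tau(v),\mathcal T_{\sigma'}(v))$. Let $W_0,W_1:A\to BE$ be Stinespring isometries of $\mathcal T_\sigma$ and $\mathcal T_{\sigma'}$, with $d_E=d_Ad_B$. By Uhlmann's theorem we can choose them so that
$$b:=\|(W_1-W_0)\sigma^{1/2}\|_2\quad\text{satisfies}\quad P\le b\le\sqrt2\,P .$$
For $r,u\in[0,1]$, define
$$\sigma_r=(1-r)\sigma+r\sigma',\qquad W_u=(1-u)W_0+uW_1,\qquad \varrho_{ru}=\operatorname{tr}_B[W_u\sigma_rW_u^\dagger].$$
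Then $S(\varrho_{00})=S(\tau(v))$ and $S(\varrho_{01})=S(\mathcal T_{\sigma'}(v))$. Optimality at $\sigma'$ means $S(\varrho_{11})\ge S(\varrho_{10})$. By (i),
$$P^2\le S(\varrho_{00})-S(\varrho_{01})\le\Xi:=S(\varrho_{00})-S(\varrho_{01})-S(\varrho_{10})+S(\varrho_{11}).$$
Fannes' inequality in the variable $r$ gives $\Xi\le C\ell(t)$. This proves the first bound, and also the second when $t>y/2$.

Now let $t\le y/2$, so that $\sigma/2\le\sigma_r\le2\sigma$. Set $\epsilon=t^2$ and $L=\log(e/t)$. Replacing each $S(\varrho)$ by $S(\varrho+\epsilon\mathbb 1)$ changes $\Xi$ by at most $CLt^2$. The modified quantity is the integral over $[0,1]^2$ of
$$-\operatorname{tr}\big[(\mathbb 1+\log(\varrho+\epsilon))\,\partial_r\partial_u\varrho\big]-\langle\partial_r\varrho,\partial_u\varrho\rangle_{\varrho+\epsilon}.$$
We have $0\le\varrho\le\mathbb 1$ and $\|\partial_r\partial_u\varrho\|_1\le2t\|W_1-W_0\|\le2tb/\sqrt y$. The first term is therefore at most $CLtb/\sqrt y$.

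For the second term, reshape $W_u\sigma_r^{1/2}$ into a square matrix $\Lambda$ with $\varrho=\Lambda\Lambda^\dagger$. In its singular bases, either derivative has entries
$$(\partial\varrho)_{ij}=\sqrt{p_j}\,(\partial\Lambda)_{ij}+\sqrt{p_i}\,\overline{(\partial\Lambda)_{ji}}.$$
Insert this in (A3) and use $\frac{h+1}{h-1}\log h\le2+\log h$ for $h\ge1$. We obtain $\langle\partial\varrho,\partial\varrho\rangle_{\varrho+\epsilon}\le CL\|\partial\Lambda\|_2^2$. Furthermore,
$$\|\partial_u\Lambda\|_2\le\sqrt2\,b,\qquad \|\partial_r\Lambda\|_2\le\|\partial_r\sigma_r^{1/2}\|_2\le t/\sqrt y .$$
By Cauchy–Schwarz, the second term is also at most $CLtb/\sqrt y$. Hence
$$b^2\le2\Xi\le CL\,(tb/\sqrt y+t^2),$$
which gives $P\le b\le CLt/\sqrt y$.

Continuity follows from $P(\tau(x),\tau(x'))\le P(\tau(x),\mathcal T_{x'_A}(x))+P(x,x')$, after purifying $x$ in the first term. ∎

### 3. From the conservation law to local thermality

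We make two reductions. First, replacing $\mathcal E$ by its permutation average replaces its output on a permutation-invariant input by the permutation average of that output. This preserves (1) and $\omega_k$, and it does not decrease $S_\rho(\mathcal E)$ for invariant $\rho$.

Second, for covariant $\mathcal E$, the state $\omega_k$ depends only on the permutation average of the input. We absorb $R'$ into $R$, since tracing it out at the end cannot increase the error. From now on the input is a pure state $\psi\in\mathrm{Sym}^n(AR)$ with pure macrostate $v$. If $\psi=v^{\otimes n}$ and the macrostate is constant, the arguments below still apply: no coupling is needed, and $S(R^n)=nS(v_R)$ exactly.

A *symmetric extension* of $\mathcal E$ is a channel $\widehat{\mathcal E}:A^n\to(BE)^n$, with $d_E=d_Ad_B$ and $\operatorname{tr}_{E^n}\widehat{\mathcal E}=\mathcal E$, whose Kraus operators commute with permutations of the sites. Every covariant channel has one. Indeed, the canonical purification of its Choi matrix is a symmetric vector, and so defines such an isometry.

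The state $\widehat{\mathcal E}(\psi)$ is supported on $\mathrm{Sym}^n(BER)$. We denote its coherent-state outcome by $w$. Define the *entropy deficit*
$$g(\mathcal E)=\mathbb E\,s(v_A)-\tfrac1nS(B^n|R^n)_{\mathcal E(\psi)} .$$
Since $s(v_A)=S(\tau(v))-S(v_R)$, applying Lemma 2 to $\psi$ and to $\widehat{\mathcal E}(\psi)$ gives
$$\big|g(\mathcal E)-\mathbb E\,S(\tau(v))+\mathbb E\,S(w_{BR})\big|\le Ct_n. \tag{A4}$$
For any coupling of $v$ and $w$, (A1) gives
$$\operatorname{err}_k(\mathcal E,\psi)\le\sqrt{k\,\mathbb E\,P(w_{BR},\tau(v))^2}+Ck/n. \tag{A5}$$

**Lemma 4.** *Let $\mathcal E$ be covariant and obey (1), with tolerances (2). On any pure input $v^{\otimes n}$, except with negligible probability,*
$$\min_{\mathcal N\in\mathcal K}\|w_{BR}-\mathcal N(v)\|_1\le2\eta. \tag{A6}$$

*Proof.* Let $\Psi=\widehat{\mathcal E}(v^{\otimes n})$. Suppose that $\|H\|\le1$, that $\Pr_\Psi[\overline H>h]\le\delta$, and that $\operatorname{tr}[Hw_{BR}]\ge h+t_n$. Let $\Pi$ project onto $\{\overline H>h\}$. By Hoeffding's inequality,
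$$\langle w^{\otimes n}|\Psi|w^{\otimes n}\rangle^{1/2}\le\|\Psi^{1/2}\Pi\|+\big\|(\mathbb 1-\Pi)|w^{\otimes n}\rangle\big\|\le\sqrt\delta+e^{-nt_n^2/4}. \tag{A7}$$
The outcome density at such a $w$ is therefore negligible.

If (A6) fails, separate $w_{BR}$ from the compact convex set $\{\mathcal N(v):\mathcal N\in\mathcal K\}$. This gives an $H$ with $\|H\|\le1$ and $\operatorname{tr}[Hw_{BR}]>\max_{\mathcal N}\operatorname{tr}[H\mathcal N(v)]+2\eta$. Since $\eta\ge t_n$, the law (1) allows us to apply (A7). ∎

**Proposition 5.** *Let $\mathcal E$ be covariant, let $t_n\le\eta\le1$, and let $U$ be a closed, possibly empty, set of states on $A$. Suppose that (A6) holds, except with negligible probability, on every pure input $v^{\otimes n}$ with $v_A\notin U$. For any $\psi$, put $p=\Pr[v_A\in U]$. Then*
$$g(\mathcal E)\ge-C(\ell(\eta)+p),\qquad \operatorname{err}_k(\mathcal E,\psi)\le C\sqrt{k\,\big(\max\{g(\mathcal E),0\}+\ell(\eta)+p\big)} .$$

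*Proof.* Apply Lemma 1 to the POVM that applies $\widehat{\mathcal E}$ and then measures $w$. Take for $\Gamma$ the closed set of pairs for which $v_A\in U$ or (A6) holds. In the resulting coupling, (A6) holds except with probability $p+C/n$.

When (A6) holds, let $\mathcal N$ attain the minimum. Lemma 3(i) and Fannes' inequality give
$$\begin{aligned}P(w_{BR},\tau(v))^2&\le2P(w_{BR},\mathcal N(v))^2+2P(\mathcal N(v),\tau(v))^2\\&\le2\big[S(\tau(v))-S(w_{BR})\big]+C\ell(\eta).\end{aligned}$$
When (A6) fails, the first and last expressions are still bounded in absolute value by a constant. Taking expectations and using (A4),
$$0\le\mathbb E\,P(w_{BR},\tau(v))^2\le2g(\mathcal E)+C(\ell(\eta)+p).$$
This gives the first claim, and (A5) gives the second. ∎

Take $U=\emptyset$ and use Lemma 4 and the first reduction. Every channel obeying (1), covariant or not, then satisfies
$$g(\mathcal E)\ge-C\ell(\eta). \tag{A8}$$

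### 4. Proofs of Theorems 1 and 2

Let $W_z$ be the Stinespring isometry of $\mathcal T_{\hat\sigma(z)}$ obtained from the square root of its Choi matrix. The Kraus operators $W_z^{\otimes n}G_z$ define a symmetric extension of the channel (4).

Put $U_\theta=e^{i\theta_mX_m}\cdots e^{i\theta_1X_1}$, so that $\|U_\theta-\mathbb 1\|\le d_A|\theta|$. Fourier transforming each Gaussian gives
$$G_z=c_n\int_{\mathbb R^m}e^{-n|\theta|^2}e^{-in\theta\cdot z}\,U_\theta^{\otimes n}\,d\theta,\qquad c_n\le Cn^C. \tag{A9}$$
Comparing matrix elements in the eigenbasis of $\overline{X_a}$ also gives
$$\int G_a(z)\,\omega\,G_a(z)\,dz=\mathcal R_a(\omega),\qquad \int z\,G_a(z)\,\omega\,G_a(z)\,dz=\mathcal R_a\big(\tfrac12\{\overline{X_a},\omega\}\big).$$
Here $\mathcal R_a$ conjugates by $(e^{i\theta_aX_a})^{\otimes n}$, averaged over a centered Gaussian $\theta_a$ of variance $1/(4n)$. We call these two formulas the *moment identities*.

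**Lemma 6.** *Let the input be a pure state $v^{\otimes n}$, and let $\sigma=v_A$.*

*(i) For all $t>0$, we have $\Pr[|z-\sigma|>t]\le Ce^{-cnt^2}$.*

*(ii) $\Omega^\star$ obeys (1) whenever (2) holds.*

*(iii) Except with negligible probability, some net point $\hat\sigma$ satisfies both $\|\hat\sigma-\sigma\|_1\le t_n$ and $P(w_{BR},\mathcal T_{\hat\sigma}(v))\le t_n$.*

*Proof.* (i) By the first moment identity, $z_a$ can be sampled in three steps. Rotate all sites by the random angles $\theta_1,\dots,\theta_{a-1}$, measure $\overline{X_a}$ sharply, and add Gaussian noise of variance $1/n$. The rotation shifts the mean by at most $2d_A|\theta|$. Gaussian tail bounds for the first and third steps, and Hoeffding's inequality for the second, give the claim.

(ii) Let $\Pi$ project onto the event in (1). Its probability is $\int\|\Pi W_z^{\otimes n}G_z|v^{\otimes n}\rangle\|^2dz$. Insert (A9).

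If $|\theta|\le\eta/(4d_A)$, the mean of $H$ in the vector $W_zU_\theta|v\rangle$ exceeds the maximum in (1) by at most $\eta/2$. Hence $\|\Pi(W_zU_\theta|v\rangle)^{\otimes n}\|\le e^{-n\eta^2/16}$. The other values of $\theta$ have total weight at most $Cn^Ce^{-cn\eta^2}$ in (A9).

Integrate over $|z-\sigma|\le1$, and use (i) outside this ball. The probability is at most $Cn^Ce^{-cn\eta^2}$, with constants depending only on $d_A$. By (2), this is at most $\delta$ once $C_0$ is large enough.

(iii) Take $\hat\sigma=\hat\sigma(z)$. The first bound follows from (i), since $|\hat\sigma-\sigma|\le2|z-\sigma|+1/n$. If $P(w,W_zv)>t_n$ and $|\theta|\le t_n/(2d_A)$, then $|\langle w|W_zU_\theta|v\rangle|^n\le e^{-nt_n^2/8}$. Splitting (A9) as before shows that the joint density of $(z,w)$ is negligible wherever $P(w,W_zv)>t_n$. Integrate over $w$ and over $|z-\sigma|\le1$, use (i) elsewhere, and trace out $E$. ∎

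*Proof of Theorem 2(a,b).* The condition in Lemma 6(iii) defines a closed set of pairs $(v,w)$. By Lemma 1, for any $\psi$ there is a coupling in which it holds except with probability $C/n$. When it holds, Lemma 3(ii) and Fannes' inequality give
$$S(\tau(v))-S(w_{BR})\le C\ell(t_n),\qquad P(w_{BR},\tau(v))^2\le\frac{C\log^4n}{\sqrt n+n\lambda_{\min}(v_A)} .$$
The second bound and (A5) prove (b). The first bound and (A4) give $g(\Omega^\star)\le C\ell(t_n)$.

Every permutation-invariant state on $A^n$ has a symmetric purification with $R\simeq A$. Comparing the bound on $g(\Omega^\star)$ with (A8) for this purification proves (3) with $\Delta=C\ell(\eta)$. Together with Lemma 6(ii), this proves (a). ∎

*Proof of Theorem 1.* Since $\Omega^\star$ obeys (1), condition (3) gives
$$g(\Omega)\le g(\Omega^\star)+\Delta\le\Delta+C\ell(t_n).$$
Lemma 4 and Proposition 5 now give the error bound.

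For the converse, (A1) shows that $\mathbb E\,w_{BR}^{\otimes k}$ and $\mathbb E\,\tau(v)^{\otimes k}$ are at trace distance at most $\epsilon+Ck/n$. By Fannes' inequality, their entropies differ by at most $Ck(\epsilon+k/n)+\log2$. The second claim of Lemma 2 and (A4) yield
$$g(\Omega)\le C\Big(\epsilon+\frac kn+\frac{\log(k+1)}k+t_n\Big).$$
Comparison with (A8) proves (3). ∎

*Proof of Theorem 2(c).* Purify $x$ to $v$, and let $\sigma=v_A$. Implicit constants may now depend on $\mathcal K$ and $x$.

We first show that $\mathcal T_\sigma$ depends smoothly on full-rank $\sigma$. Let $\Pi$ project onto the sum of the supports of all Choi matrices in $\mathcal K$. The relative entropy in Lemma 3(i) is finite, so the Choi matrix of $\mathcal T_\sigma$ has support exactly $\Pi$. It is thus an interior maximizer in the affine space of matrices $J$ that are supported on $\Pi$ and satisfy the constraints and trace preservation.

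On this space the objective is $S(YJY)-S(\sigma)$, where $Y=(\Pi(\mathbb 1\otimes\sigma^t)\Pi)^{1/2}$ is invertible on $\Pi$. It is smooth near the maximizer and has negative definite Hessian in $J$. By the implicit function theorem, the maximizer is smooth in $\sigma$. So is its square root, since its support is constant.

For $z$ near $\sigma$, the point $\hat\sigma(z)$ lies within $1/n$ of the projection of $z$ onto the trace-one operators. Hence there are linear maps $\mathcal W$ and $\mathcal L_a$ such that
$$W_z(\cdot)W_z^\dagger=\mathcal W+\sum_a(z_a-\sigma_a)\mathcal L_a+O\big(|z-\sigma|^2+1/n\big),$$
where $\mathcal W$ is an isometric dilation of $\mathcal T_\sigma$. The estimate extends to all $z$, because the left side is bounded.

Let $\varrho_z$ be the single-site marginal of $G_zv^{\otimes n}G_z^\dagger$. Let $v_a$ denote $v$ after the rotations $\theta_1,\dots,\theta_{a-1}$. The moment identities give
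$$\int\varrho_z\,dz=\mathbb E\,U_\theta vU_\theta^\dagger=v+O(1/n)$$
and
$$\int(z_a-\sigma_a)\varrho_z\,dz=\mathbb E\big[(\operatorname{tr}[X_av_a]-\sigma_a)\,U_\theta vU_\theta^\dagger\big]+O(1/n)=O(1/n).$$
In both cases we expanded to second order at $\theta=0$, using $\mathbb E\,\theta=0$ and $\mathbb E|\theta|^2=O(1/n)$. Also, $\mathbb E|z-\sigma|^2=O(1/n)$ by Lemma 6(i).

The single-site output $\int W_z\varrho_zW_z^\dagger\,dz$ is therefore within $O(1/n)$ of the pure state $w_0=\mathcal W(v)$. By (A1), $\mathbb E\,w=w_0+O(1/n)$.

To pass to $k$ sites, choose phases so that $|w\rangle=\sqrt{1-p}\,|w_0\rangle+|u\rangle$, with $u\perp w_0$ and $\|u\|^2=p$. Then
$$|w\rangle^{\otimes k}=|w_0\rangle^{\otimes k}+\sum_{i=1}^k|w_0\rangle^{\otimes(i-1)}|u\rangle|w_0\rangle^{\otimes(k-i)}+O(kp).$$
The sum has norm $\sqrt{kp}$. For $kp\le1$, the estimate holds because the terms with two or more factors $u$ have total squared norm at most $(kp)^2$. For $kp>1$ it is trivial. It follows that, in trace norm,
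$$w^{\otimes k}-w_0^{\otimes k}=\sum_{i=1}^kw_0^{\otimes(i-1)}\otimes(w-w_0)\otimes w_0^{\otimes(k-i)}+O(kp).$$
Since $\mathbb E\,p=1-\operatorname{tr}[w_0\,\mathbb E\,w]=O(1/n)$, taking expectations gives $\mathbb E\,w^{\otimes k}=w_0^{\otimes k}+O(k/n)$. Apply (A1), and trace out $E$ and the purifying system. ∎

### 5. Proof of Theorem 4

Let $e(u)$ be the largest trace-norm distance to the Choi matrices of $\mathcal K$ among all $J\ge0$ with $\|\operatorname{tr}_BJ-\mathbb 1\|\le u$ and $|\operatorname{tr}[C^jJ]-q_j|\le u$ for all $j$. By compactness, $e(u)\to0$ as $u\to0$.

If $\mathcal K$ contains a full-rank Choi matrix, then $e(u)=O(u)$. To see this, change $J$ by $O(u)$ to restore the equalities, then mix in a fraction $O(u)$ of that matrix to restore positivity. Define
$$\tilde\eta=\min\{1,\ t_n+e(u_n)\},\qquad u_n=\eta+\frac{t_n}y\max\Big\{1,\max_j\|C^j\|\Big\}. \tag{A10}$$

Replace $\mathcal E$ by its permutation average. This preserves the sharp statistics and $\omega_k$, and the entropy hypothesis gives
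$$g(\mathcal E)\le\mathbb E\,s(v_A)-S(\mathcal T).$$
The right side is nonnegative. By Proposition 5 with $U=\{\lambda_{\min}\le y\}$, it suffices to prove (A6), with $\tilde\eta$ in place of $\eta$, when $v_A\ge y\mathbb 1$.

Write $|v\rangle=(\mathbb 1\otimes L)\sum_i|ii\rangle$, so that $\mathcal N(v)=LJ_{\mathcal N}L^\dagger$. The map $L$ is injective, with $\|L\|\le1$, and its pseudoinverse satisfies $\|L^{-1}\|^2\le1/y$. Put
$$J_w=L^{-1}w_{BR}(L^{-1})^\dagger .$$
Up to an isometry on the reference, $(L^{-1})^\dagger C^jL^{-1}$ is the tested observable $H^{j,v_A}$. Apply (A7) to it and to its negative, after normalization. The density of $w$ is negligible unless $|\operatorname{tr}[C^jJ_w]-q_j|\le u_n$ for all $j$.

The reference is untouched, so the density is also at most $N_nF(w_R,v_R)^{2n}$. We may therefore assume $P(w_R,v_R)\le t_n$, which gives $\|\operatorname{tr}_BJ_w-\mathbb 1\|\le t_n/y$. It also shows that $w_R$ has weight at most $t_n^2$ outside the range of $L$. The gentle measurement lemma then gives $\|w_{BR}-LJ_wL^\dagger\|_1\le2t_n$.

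Consequently, $w_{BR}$ is within $2t_n+e(u_n)$ of some $\mathcal N(v)$ with $\mathcal N\in\mathcal K$. This distance is also at most $2$, so it is at most $2\tilde\eta$. ∎

### 6. Proof of Theorem 3

*The constraints.* With $0\log(1/0)=0$, set
$$m=\big\lceil\sqrt{8n\log n}\,\big\rceil,\quad \theta_0=\frac1{2000m},\quad L=\theta_0+y\log\frac1y,\quad \kappa=\frac{\theta_0}{400L},\quad a=\sqrt{\frac{\kappa\theta_0}{40}}.$$
Since $y\log(1/y)\le\theta_0+y\log(1/\theta_0)$,
$$a^2\ge\frac c{(\sqrt n+ny)\log^2n}. \tag{A11}$$

Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices, and let $(p_1,p_2)=(\frac13,\frac23)$ and $(\beta_1,\beta_2)=(2,-1)$. Let $\mathcal N_u$ measure the qubit and output the result $(b,j)\in\{\pm1\}\times\{1,2\}$, using the POVM
$$M_{bj}(u)=\tfrac12p_j\big[\mathbb 1+u\,(ba\mathbb 1+\kappa\beta_j\mathsf X)\big].$$
These operators are positive exactly when $|u|\le1/(a+2\kappa)$. Let $\mathcal K$ consist of the channels $\mathcal N_u$ that in addition have $|u|\le200$. This range contains $[-1,1]$.

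For $y=0$ we have $\kappa=1/400$, so the additional condition is redundant. The set $\mathcal K$ then consists of all channels on an affine line.

*The thermal channel changes rapidly.* Consider the inputs
$$\sigma_\theta=\tfrac12\big[\mathbb 1+(1-2y)(\cos\theta\,\mathsf Z+\sin\theta\,\mathsf X)\big].$$
Up to transposition, the output of $\mathcal N_u$ on a purification is $\xi_u=\bigoplus_{b,j}\sigma_\theta^{1/2}M_{bj}(u)\sigma_\theta^{1/2}$. From $S(\xi_u)=-\operatorname{tr}[\xi_u\log\xi_0]-D(\xi_u\|\xi_0)$ we obtain
$$S(\xi_u)-S(\xi_0)=u\lambda_\theta-D(\xi_u\|\xi_0),\qquad \lambda_\theta=\tfrac23(\log2)\,\kappa(1-2y)\sin\theta .$$
In particular, $\lambda_{\theta_0}\ge\kappa\theta_0/5$.

Operator concavity of the logarithm gives $D(\xi_u\|\xi_0)\le\langle\xi_u-\xi_0,\xi_u-\xi_0\rangle_{\xi_0}$, computed on the support of $\xi_0$. Evaluate (A3) in the eigenbasis of $\sigma_\theta$. For $\theta=\pm\theta_0$ and $u=\pm1$, the diagonal and off-diagonal entries give
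$$D(\xi_u\|\xi_0)\le(a+2\kappa\theta_0)^2+16\kappa^2y\log\frac1y\le2a^2+16\kappa^2L\le\frac{\kappa\theta_0}{10}\le\frac{\lambda_{\theta_0}}2 .$$
Write $\mathcal T_{\sigma_\theta}=\mathcal N_{u(\theta)}$. Comparing the maximizer with $u=\pm1$ shows that
$$u(\theta_0)\ge\tfrac12,\qquad u(-\theta_0)\le-\tfrac12 .$$

*A test on $k$ sites.* Under $\mathcal N_u$, the bit $b$ has mean $au$ on every input. Let $2l+1$ be the largest odd number not exceeding $k$. Let $\frac12+q(u)$ be the probability that the majority of $2l+1$ independent such bits is $+1$. Then $q$ is odd, and
$$q'(u)=\frac a2(2l+1)\binom{2l}l4^{-l}(1-a^2u^2)^l .$$
Thus $q$ is increasing and concave on $[0,1/a]$, and
$$q_1:=q(1)\ge c\min\{1,a\sqrt k\}.$$
Concavity gives $q(1/2)\ge q_1/2$ and $|q(u(\theta))|\le200q_1$ for all $\theta$.

*No channel can follow this change.* Let $\frac12+f(\theta)$ be the probability of the same event in $\omega_k$, when $\mathcal E$ acts on $\sigma_\theta^{\otimes n}$. Then $f(\theta)=\operatorname{tr}[O\sigma_\theta^{\otimes n}]$ for a Hermitian $O$ with $\|O\|\le1/2$.

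Suppose that $|f(\theta)-q(u(\theta))|\le q_1/4$ for all $\theta$. Then $f(\theta_0)-f(-\theta_0)\ge q_1/2$.

We have $\sigma_\theta^{\otimes n}=e^{-i\theta N}\sigma_0^{\otimes n}e^{i\theta N}$ with $N=\frac12\sum_i\mathsf Y_i$. Let $\Pi$ project onto $\{|N|\le m/2\}$. By Hoeffding's inequality, $\sigma_0^{\otimes n}$ has weight at most $2n^{-4}$ outside $\Pi$.

Replace $\sigma_0^{\otimes n}$ by $\Pi\sigma_0^{\otimes n}\Pi$. This turns $f$ into a trigonometric polynomial $\tilde f$ of degree at most $m$, with $|f-\tilde f|\le\sqrt2\,n^{-2}$. By (A11), this difference is at most $q_1/8$ for large $n$. Hence
$$\|\tilde f\|_\infty\le201q_1,\qquad \tilde f(\theta_0)-\tilde f(-\theta_0)\ge q_1/4 .$$
Bernstein's inequality for trigonometric polynomials states that $\|\tilde f'\|_\infty\le m\|\tilde f\|_\infty$. It bounds the same increment by $2\theta_0m\cdot201q_1=0.201\,q_1$, a contradiction.

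The trace distance therefore exceeds $q_1/4$ for some $\theta$. Together with (A11), this proves the theorem. ∎
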